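# Counting the Chains of a Markov Mixture without Learning Them

Claude

*Autonomous unpublished manuscript*

## Abstract

User trails are often modeled as a mixture of $L$ Markov chains on $n$ states. Gupta, Kumar and Vassilvitskii showed how to reconstruct such a mixture from trails of length 3. Spaeh and Tsourakakis showed how to read $L$ off the singular values of $n$ matrices of 3-trail probabilities. Learning these probabilities takes order $n^2$ samples. We ask how many samples are needed if we only want to know $L$.

Suppose the matrices are $\epsilon$-far from having rank below $L$, where $n^{-1/(4L-4)}\le\epsilon\le\epsilon_L$. We prove that the answer is $\Theta_L(n^{2-1/(4L-4)}/\epsilon)$. It drops to $\Theta_L(n^{2-1/(2L-2)}/\epsilon^2)$ when all starting and transition probabilities are of order $1/n$. Our algorithm runs in polynomial time and is told neither $L$ nor $\epsilon$. Longer trails of any fixed length do not improve the second exponent. Finally, the saving depends on the rank condition: without it, telling two chains from three takes $\Omega(n^2)$ samples.

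## 1 Introduction

A single Markov chain rarely describes all users of a website or an app. A more realistic model gives each type of user its own chain. Formally, a mixture consists of stochastic matrices $M^1,\dots,M^L\in\mathbb R^{n\times n}$ and starting probabilities $s^\ell_i\ge0$ with $\sum_{\ell,i}s_i^\ell=1$. It generates the 3-trail $i\to j\to k$ with probability
$$p(i,j,k)=\sum_{\ell=1}^L s_i^\ell M^\ell_{ij}M^\ell_{jk}.$$

Gupta, Kumar and Vassilvitskii [GKV16] gave a spectral algorithm that recovers the mixture from $p$ under a non-degeneracy condition. Spaeh and Tsourakakis [ST23] extended it to disconnected chains. Both algorithms take $L$ as input, and [ST23] proposes to choose it from the singular values of the matrices $O_j(i,k)=p(i,j,k)$. Their analysis concerns the exact matrices. A variational method for choosing the number of chains appears in [MW24], and the sample complexity of choosing the order of a Gaussian mixture is studied in [GN26].

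For fixed $L$, learning $p$ to a small constant error in total variation (TV) takes $\Theta(n^2)$ samples. That many are needed because the first two states can have any distribution on $[n]^2$. They suffice because the model has a net of size $e^{O(n^2)}$ [Yat85]. One would like to know the size of a model before paying for the data to fit it. *Can we count the chains with fewer samples than it takes to learn them?*

Two earlier results point in opposite directions. For a single $n\times n$ probability matrix, telling rank 1 from rank 2 takes $\Omega(n)$ samples, as many as learning [HKKV18]. So examining the $n$ matrices $O_j$ separately saves nothing. On the other hand, all $O_j$ have rank at most 1 exactly when $i$ and $k$ are independent given $j$. Canonne, Diakonikolas, Kane and Stewart [CDKS18] showed that testing this takes $\Theta(n^{7/4})$ samples. Their test tells one chain from several. For telling two chains from three, we know of no earlier bound below $n^2$.

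Our contributions are the following.

- We give an algorithm that counts the chains with polynomially fewer than $n^2$ samples, for every fixed $L$ (Theorem 1).
- We prove matching lower bounds in both $n$ and the separation $\epsilon$ (Theorem 2). Table 1 lists the exponents.
- We show that longer trails do not help for mixtures with nearly uniform probabilities (Theorem 3), and that the saving disappears if the ranks of the $O_j$ do not reveal $L$ (Theorem 4).

| Chains | 2 | 3 | 4 | $L$ |
|---|---|---|---|---|
| Counting, separated mixtures | $7/4$ | $15/8$ | $23/12$ | $2-\frac1{4L-4}$ |
| Counting, flat separated mixtures | $3/2$ | $7/4$ | $11/6$ | $2-\frac1{2L-2}$ |
| Learning | $2$ | $2$ | $2$ | $2$ |

*Table 1: Optimal exponent of $n$ in the number of 3-trails. The terms are defined in Section 2.2.*

**Outline.** Section 2 contains the definitions and credits the techniques we build on. Section 3 presents the algorithm and Section 4 the lower bounds. Section 5 treats longer trails and mixtures without separation. Section 6 concludes.

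## 2 Theoretical preliminaries

**Notation.** For a matrix $A$, we write $\|A\|_1$ for the sum of the absolute values of its entries and $\|A\|$ for its operator norm. Its $a$-th largest singular value is $\sigma_a(A)$, and $A[I,K]$ is the submatrix with rows $I$ and columns $K$. The sum of the principal $d\times d$ minors is $e_d(A)$. The probability that a 3-trail has middle state $j$ is $p_j$. Positive constants $c,C$ may change from line to line and never depend on $n$, $\epsilon$ or the sample size $N$.

### 2.1 The rank rule of [ST23]

Each chain adds a matrix of rank at most one to $O_j$, so $\operatorname{rank}O_j\le L$. Theorem 2 of [ST23] shows that $\sigma_L(O_j)$ is large if the chains differ enough on the transitions into and out of $j$. Their rule therefore looks for a drop in the averages
$$\bar\sigma_a=\frac1n\sum_j\sigma_a(O_j).$$
The natural scale of these averages is $n^{-2}$, which is the value of $\bar\sigma_1$ for the uniform chain.

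### 2.2 New definitions and comparison to earlier work

We measure the same non-degeneracy in $\ell_1$. Let
$$\operatorname{dist}_d(A)=\min_{\operatorname{rank}B\le d}\|A-B\|_1.$$
A mixture of $L$ chains is **$\epsilon$-separated** if $\sum_j\operatorname{dist}_{L-1}(O_j)\ge\epsilon$. Its 3-trail distribution then has TV distance at least $\epsilon/2$ from that of every mixture with fewer chains. Since $\operatorname{dist}_{L-1}(O_j)\le n\sigma_L(O_j)$, separation also implies $n^2\bar\sigma_L\ge\epsilon$.

A mixture is **$\kappa$-flat** if $\frac1{\kappa n}\le M^\ell_{ij}\le\frac\kappa n$ and $\sum_\ell s^\ell_i\le\frac\kappa n$ for all $\ell,i,j$. In this case $\frac1{\kappa n}\le p_j\le\frac\kappa n$, and the entries of $O_j/p_j$ are at most $\kappa^4/n^2$.

**Borrowed and new ideas.** For $L=2$, the upper bound $O(n^{7/4}/\epsilon)$ follows from [CDKS18], which also proves the lower bound $\Omega(n^{7/4})$ for general distributions on $[n]^3$. From that work we take the pooling of unbiased estimates over $j$ and the use of heavy elements to hide a signal. Down-weighting frequent states is the flattening technique of [DK16]. A product of determinants of two independent count matrices appears in [Kon20]. Our lower bounds also use paired perturbations [Pan08], spectra with matching moments [KV17], and the role of short cycles in sparse block models [MNS15].

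The new ingredients are a statistic for every rank whose variance we can bound with no assumption on the marginals, and Markov mixtures on which that statistic is optimal. Section 5 has no counterpart for unrelated matrices, since it rests on the transitions that different $O_j$ share.

## 3 Proposed method MinorCount

With $o(n^2)$ samples, most rows of a typical empirical $O_j$ are empty. However, having rank at most $d$ is equivalent to the vanishing of a sum of squared minors, and this sum has an unbiased estimator from very few samples. Each estimate is dominated by noise. But the estimates for different states are independent and have nonnegative means, so their sum is informative.

**Theorem 1.** *Let $L\ge2$ and $n^{-1/(4L-4)}\le\epsilon\le1$. Given $N$ independent 3-trails from a mixture of $L$ chains, MinorCount returns $L$ with probability at least $0.9$ in each of the following cases.*

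*(a) The mixture is $\epsilon$-separated and $N\ge C_L\,n^{2-1/(4L-4)}/\epsilon$.*

*(b) The mixture is $\kappa$-flat for a given $\kappa$, we have $n^2\bar\sigma_L\ge\epsilon$, and $N\ge C_{L,\kappa}\,n^{2-1/(2L-2)}/\epsilon^2$.*

*For every $L\ge1$, and with no condition on $N$ or on separation, the output is at most $L$ with probability at least $0.95$.*

> **Algorithm 1: MinorCount**
>
> 1. *Grouping.* For each $j$, cut the trails with middle state $j$, in order of arrival, into groups of size $3n$ and one smaller group. Drop at most two trails from the latter to make its size divisible by 3. Let $G$ be the total number of nonempty groups.
> 2. *Counting.* Split each group, of size $3m$, into three equal parts. Let $X_0,X_1,X_2\in\mathbb R^{n\times n}$ count the pairs (first state, last state) in these parts.
> 3. *Weighting and centering.* Let $U,V$ be diagonal with entries $u_i=1/(1+(X_0\mathbf 1)_i)$ and $v_k=1/(1+(X_0^\top\mathbf 1)_k)$. Let $H_a=X_a-\frac1mX_a\mathbf 1\mathbf 1^\top X_a$ for $a=1,2$.
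> 4. *Pooling.* For $d=1,2,\dots$, let $T_d$ be the sum over all groups of $Z_d=e_d(UH_1VH_2^\top)$. Return the first $d$ with $T_d\le\sqrt{20\Phi_d}$.
>
> Here $\Phi_d=K_d\,d^{2d}G$, with $K_d$ from Lemma 2. If $\kappa$ is given, we use $\Phi_d=K_d\,\kappa^{16(d+1)}\sum_{\text{groups}}(m/n)^{2d}$ instead.

The proof has three steps.

1. *Mean.* The expectation of $Z_d$ is a weighted sum of squared minors. We bound it below by the distance from rank $d$.
2. *Variance.* We expand $Z_d^2$ as a sum over small graphs. The weights make every component with a cycle contribute only a constant.
3. *Pooling the groups.* Convexity and Chebyshev's inequality finish the argument.

In the first two steps we condition on all middle states and fix one group, with middle state $j$. Its pairs are independent samples from $A=O_j/p_j$, and $m\le n$. We set
$$H=A-A\mathbf 1\mathbf 1^\top A,\qquad \mu_i=1+m(A\mathbf 1)_i,\qquad \nu_k=1+m(A^\top\mathbf 1)_k.$$

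### 3.1 Mean

**Lemma 1.** *We have $\mathbb EZ_d\ge0$, with equality if $\operatorname{rank}A\le d$. If $m>d$, then $\mathbb EZ_d\ge c_d(m\delta/n)^{2d}$ for $\delta=\operatorname{dist}_d(A)$. If all entries of $A$ are at most $\kappa^4/n^2$, the same bound holds for $\delta=n\sigma_{d+1}(A)/\kappa^4$.*

*Proof.* Write $u_I=\prod_{i\in I}u_i$, and likewise for other vectors. By the Cauchy–Binet formula,
$$Z_d=\sum_{|I|=|K|=d}u_Iv_K\det H_1[I,K]\det H_2[I,K].\tag{1}$$
Let $(i_a,k_a)$, $a\in[m]$, be the samples counted by $X_1$. Define the vectors $f^I_a=(1,(\mathbb 1[i_a=i])_{i\in I})$ and $g^K_a=(1,(\mathbb 1[k_a=k])_{k\in K})$ in $\mathbb R^{d+1}$. The matrix $\sum_af^I_a(g_a^K)^\top$ has top-left entry $m$, and the Schur complement of that entry is $H_1[I,K]$. Applying Cauchy–Binet again,
$$m\det H_1[I,K]=\sum_{S\subseteq[m],\ |S|=d+1}\det(f^I_a)_{a\in S}\,\det(g^K_a)_{a\in S}.\tag{2}$$
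Expanding the determinants and using independence shows that each summand has expectation $(d+1)!\det\mathbb E[f^I_1(g^K_1)^\top]$. This is Andréief's identity. By a Schur complement, the last determinant equals $\det H[I,K]$. It vanishes if $\operatorname{rank}A\le d$, because the matrix $\mathbb E[f^I_1(g^K_1)^\top]$ has the form $PAP'$. The three parts of the group are independent, so
$$\mathbb EZ_d=\big((m-1)\cdots(m-d)\big)^2\sum_{I,K}\mathbb E[u_Iv_K]\,(\det H[I,K])^2.$$
This proves the first claim.

The function $x\mapsto\prod_a1/x_a$ is convex on the positive orthant, so $\mathbb E[u_Iv_K]\ge1/(\mu_I\nu_K)$. Hence the sum is at least $e_d(\tilde H\tilde H^\top)$, where $\tilde H(i,k)=H(i,k)/\sqrt{\mu_i\nu_k}$. Let $\tau=\sum_{a\ge d}\sigma_a(\tilde H)^2$. After removing any $d-1$ or fewer of the squared singular values, the rest sum to at least $\tau$. Therefore $e_d(\tilde H\tilde H^\top)\ge\tau^d/d!$, and for $m>d$,
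$$\mathbb EZ_d\ge\Big(\frac m{d+1}\Big)^{2d}\frac{\tau^d}{d!}.$$

It remains to show $\delta\le2n\sqrt\tau$. Take the best approximation of $\tilde H$ of rank at most $d-1$, undo the scaling, and add $A\mathbf 1\mathbf 1^\top A$. This gives a matrix $B$ of rank at most $d$ with
$$\sum_{i,k}\frac{(A-B)(i,k)^2}{\mu_i\nu_k}=\tau.$$
Since $\sum_i\mu_i=\sum_k\nu_k\le2n$, Cauchy–Schwarz gives $\|A-B\|_1\le2n\sqrt\tau$. If the entries of $A$ are at most $\kappa^4/n^2$, then $\mu_i,\nu_k\le2\kappa^4$, and so $\sigma_{d+1}(A)\le\|A-B\|_F\le2\kappa^4\sqrt\tau$. ∎

### 3.2 Variance

**Lemma 2.** *There is a computable constant $K_d$ such that $\mathbb EZ_d^2\le K_d(\operatorname{rank}A)^{2d}$. If all entries of $A$ are at most $\kappa^4/n^2$, then also $\mathbb EZ_d^2\le K_d\,\kappa^{16(d+1)}(m/n)^{2d}$.*

*Proof.* A *diagram* consists of $d+1$ samples counted by $X_1$, another $d+1$ counted by $X_2$, and two matchings $R,R'$ of size $d$ between these two sets. Its weight is
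$$\prod_{\{a,a'\}\in R}u_{i_a}\mathbb 1[i_a=i_{a'}]\prod_{\{a,a'\}\in R'}v_{k_a}\mathbb 1[k_a=k_{a'}].$$
Substitute (2) and its analogue for $H_2$ into (1), and expand all determinants. A nonzero term assigns to each $i\in I$ one sample from each of the two sets, both with first state $i$. This defines $R$, and $K$ defines $R'$ in the same way. Distinct nonzero terms give distinct diagrams. So $m^2|Z_d|$ is at most the total weight of all diagrams.

View each sample as an edge with a row end and a column end. Glue row ends according to $R$ and column ends according to $R'$. The resulting bipartite multigraph has $2d+2$ edges, $2d+4$ vertices and maximum degree at most 2. It therefore consists of two paths and at most $d$ cycles, where a double edge counts as a cycle.

For a pair of diagrams, perform the gluings of both on the union of their samples. This gives a multigraph $F$ with $f\le4d+4$ edges. There are $O_d(1)$ possible shapes $F$, and each arises from $O_d(m^f)$ pairs. A vertex of degree $q$ needs at least $q-1$ gluings. It thus carries at least $q-1$ weight factors, each at most 1.

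A binomial variable $Y$ with mean $y$ satisfies
$$\mathbb E(1+Y)^{-q}\le q!\;\mathbb E\frac1{(Y+1)\cdots(Y+q)}\le\frac{q!}{y^q}.$$
Together with $u_i\le1$, this gives $\mathbb Eu_i^q\le2^qq!\,\mu_i^{-q}$, and the same holds for $v_k$ and $\nu_k$. By Hölder's inequality we may replace every $u_i$ by $1/\mu_i$ and every $v_k$ by $1/\nu_k$, losing a factor $O_d(1)$. With $W(i,k)=mA(i,k)/(\mu_i\nu_k)$, we obtain
$$m^4\,\mathbb EZ_d^2\le K_d\max_F\operatorname{val}(F),\qquad \operatorname{val}(F)=\sum\ \prod_{\text{edges}}W\prod_{\text{row vertices}}\mu\prod_{\text{column vertices}}\nu.$$
The sum runs over all assignments of states to the vertices, and it factors over the components of $F$.

We have $W\le1$, $\sum_kW(i,k)\nu_k\le1$ and $\sum_iW(i,k)\mu_i\le1$. So the value does not decrease when we delete an edge, or a leaf together with its edge. Every component can be reduced in this way to a single edge, which has value $m$.

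A component with a cycle of length $2q$ can instead be reduced to that cycle. Its value is $\operatorname{tr}(\tilde A\tilde A^\top)^q$, where $\tilde A(i,k)=mA(i,k)/\sqrt{\mu_i\nu_k}$. The two sum bounds and the Schur test give $\|\tilde A\|\le1$, so this value is at most $\operatorname{rank}A$.

At most four components of $F$ contain a path of one of the two diagrams. There are at most $2d$ other components. Each of them contains a cycle, because gluing never identifies distinct edges. Hence $\operatorname{val}(F)\le m^4(\operatorname{rank}A)^{2d}$, which is the first claim.

For the second claim, let $w\le4$ be the number of tree components of $F$. Then $F$ has at most $f+w$ vertices. Moreover, $F$ arises by gluing from the first diagram together with $f-2d-2$ isolated edges, so $w\le f-2d$. Using $\mu,\nu\ge1$ and $m\le n$,
$$\operatorname{val}(F)\le\Big(\frac{\kappa^4m}{n^2}\Big)^fn^{f+w}=\kappa^{4f}\Big(\frac mn\Big)^{f-w}m^w\le\kappa^{16(d+1)}\Big(\frac mn\Big)^{2d}m^4.\qquad∎$$

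### 3.3 Pooling the groups

*Proof of Theorem 1.* Given the middle states, the groups are independent. For $d=L$, Lemmas 1 and 2 give $\mathbb ET_L=0$ and $\operatorname{Var}T_L\le\Phi_L$. By Chebyshev's inequality, the algorithm stops at or before $L$ with probability at least $0.95$.

Now consider $d<L$. Constants may depend on $L$, and on $\kappa$ in case (b). Define $\delta_j=\operatorname{dist}_{L-1}(O_j/p_j)$ in case (a) and $\delta_j=n\sigma_L(O_j/p_j)/\kappa^4$ in case (b). Then $0\le\delta_j\le1$ and $\sum_jp_j\delta_j\ge c\epsilon$.

Let $N_j$ be the number of trails with middle state $j$. By assumption, $N\epsilon$ exceeds a large constant times $n$. Chebyshev's inequality gives $\sum_jN_j\delta_j\ge cN\epsilon$ with probability at least $0.99$. In case (b) we also have $\mathbb EN_j^{2d}\le C(N/n)^{2d}$. Markov's inequality then gives, with probability at least $0.99$,
$$\Phi_d\le Cn(N/n^2)^{2d}\quad\text{for all }d<L.\tag{3}$$
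We condition on middle states with these properties.

Some $O_j$ has rank $L$, so $n>d$. Hence at most $3d+2$ trails per state lie outside the groups with $m>d$. The sum of $m\delta_j$ over these groups is therefore at least $cN\epsilon$. Put $g=n+N/n$, so that $G\le g$. Lemma 1, convexity and Lemma 2 give
$$\mathbb ET_d\ge c\,g\Big(\frac{N\epsilon}{ng}\Big)^{2d},\qquad \operatorname{Var}T_d\le C\Phi_d,\qquad\Phi_d\le Cg.$$
Using (3) in the second line below, we get
$$\frac{(\mathbb ET_d)^2}{\Phi_d}\ge c\cdot\begin{cases}n\,(N\epsilon/n^2)^{4d}&\text{if }N\le n^2\text{, in case (a)},\\ n\,(N\epsilon^2/n^2)^{2d}&\text{if }N\le n^2\text{, in case (b)},\\ \epsilon^{4d}N/n&\text{if }N>n^2.\end{cases}$$
Since $d\le L-1$ and $\epsilon\ge n^{-1/(4L-4)}$, each expression is at least the constant $C_L$ or $C_{L,\kappa}$ of the theorem. If that constant is large enough, then $T_d>\sqrt{20\Phi_d}$ except with probability $0.01/L$. A union bound completes the proof. ∎

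### 3.4 Running time

In a group of size $3m$, only $2m$ rows and $2m$ columns of $H_1$ and $H_2$ can be nonzero. Newton's identities give $Z_1,\dots,Z_L$ from the traces of the first $L$ powers of $UH_1VH_2^\top$, in $O(Lm^3)$ arithmetic operations. The total is $O(LNn^2)$ when the output is at most $L$. The algorithm always stops by $d=n$, because $H_1\mathbf 1=0$ forces $Z_n=0$.

## 4 Matching lower bounds

**Theorem 2.** *For every $L\ge2$ there are $c_L,\epsilon_L>0$ such that the following holds for all large $n$ divisible by 6 and all $n^{-1/(4L-4)}\le\epsilon\le\epsilon_L$. Suppose an algorithm receives $N$ 3-trails from any $\epsilon$-separated mixture of $L-1$ or $L$ chains and returns the number of chains with probability at least $2/3$. Then*
$$N\ge c_L\,n^{2-1/(4L-4)}/\epsilon.$$
*If it only has to succeed on such mixtures that are also 2-flat, then $N\ge c_L\,n^{2-1/(2L-2)}/\epsilon^2$.*

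From now on $d=L-1$. We construct two random mixtures that agree on every cycle formed by fewer than $2d$ samples. For the first bound, we also hide the informative cycles among uninformative ones.

### 4.1 Signed mixtures

Let $b=n/2$, and fix a *base chain* on $[b]$ with starting distribution $s$ and transition matrix $Q$. Suppose we are given biases $\xi^\ell_{ij}\in[-\frac12,\frac12]$ for $\ell\in[L']$, with $\sum_\ell\xi^\ell_{ij}=0$. They define a mixture of $L'$ chains on $[b]\times\{\pm1\}$ by
$$s^\ell_{(i,\alpha)}=\frac{s_i}{2L'},\qquad M^\ell_{(i,\alpha),(j,\beta)}=\tfrac12Q_{ij}\big(1+\alpha\beta\,\xi^\ell_{ij}\big).$$
A trail of this mixture amounts to a base trail, a uniform initial sign, and a *step sign* $\alpha\beta$ for each transition. Given the chain and the base trail, the step signs are independent with means $\xi^\ell_{ij}$. If $s$ and $Q$ are uniform, the mixture is 2-flat.

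Fix $0<\theta\le1/(4L^2)$. Under hypothesis $\omega\in\{0,1\}$ we take $L'=d+\omega$ chains and set
$$\lambda_a=\theta\sin\frac{\pi(a-\omega/2)}d,\qquad a=1,\dots,d.$$
Then $\lambda_a\ge\theta/d$ for $a<L'$, and $\lambda_d=0$ when $\omega=0$. Since $\sin^{2q}x$ is a trigonometric polynomial of degree $q$ in $2x$,
$$\sum_a\lambda_a^{2q}\ \text{ does not depend on }\omega\text{ for }1\le q<d.\tag{4}$$

Let $z^1,\dots,z^{L'}\in\mathbb R^{L'-1}$ be the vertices of a regular simplex, scaled to have mean zero and covariance $I$. Give each base pair a *label* $x_{ij}\in\{\pm1\}^d\cup\{0\}$, and put
$$\xi^\ell_{ij}=\sum_{a<L'}\sqrt{\lambda_a}\,x_{ij}(a)\,z^\ell(a).$$
Then $|\xi_{ij}^\ell|\le d\sqrt\theta<\frac12$. For two pairs with labels $x$ and $y$, the product of their biases averages over $\ell$ to $\langle x,y\rangle_\lambda:=\sum_a\lambda_ax(a)y(a)$. Thus the step signs $\zeta_1,\zeta_2$ of a base trail $(i,j,k)$ have probability
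$$\tfrac14\big(1+\zeta_1\zeta_2\langle x_{ij},x_{jk}\rangle_\lambda\big).\tag{5}$$
Only the product $\zeta=\zeta_1\zeta_2$ carries information.

Call a base state $j$ *good* if $\mathbb E[x_{ij}x_{ij}^\top]\succeq I/4$ and $\mathbb E[x_{jk}x_{jk}^\top]\succeq I/4$, where $(i,j,k)$ is a base trail conditioned on its middle state.

**Lemma 3.** *If $j$ is good and $u=(j,\pm1)$, then $\operatorname{dist}_{L'-1}(O_u)\ge\theta p_u/(16dL)$.*

*Proof.* Truncate the labels to their first $L'-1$ coordinates, and let $\Sigma,\Sigma'$ be the resulting two second-moment matrices. Let $\Psi,\Psi'\in\mathbb R^{n\times L'}$ have rows $(1,\alpha x_{ij})$ and $(1,\gamma x_{jk})$, indexed by the states $(i,\alpha)$ and $(k,\gamma)$. By (5), the matrix $\Psi^\top O_u\Psi'/p_u$ is block diagonal with blocks $1$ and $\Sigma\operatorname{diag}(\lambda_a)_{a<L'}\Sigma'$. For every $B$ of rank below $L'$,
$$\frac{\theta p_u}{16d}\le\sigma_{L'}(\Psi^\top O_u\Psi')\le\|\Psi^\top(O_u-B)\Psi'\|\le L\,\|O_u-B\|_1.\qquad∎$$

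### 4.2 The hard instances

Let $\epsilon_L=1/(512L^4)$ and $\theta=128L^2\epsilon$. Let $N$ be the claimed lower bound, rounded down. Split $[b]$ into layers $B_0,B_1,B_2$ of size $r=n/6$, and put $m=\lceil2N/r\rceil$. All labels outside $B_0\times B_1$ and $B_1\times B_2$ are zero. The random choices below are independent for different $j\in B_1$.

**Flat instance.** The base chain is uniform. All $i\in B_0$ and $k\in B_2$ are called *light* for $j$. We set $\rho=1$.

**General instance.** Let $h=2m$. Since $N\le c_Ln^2$, we have $h\le r/2$ for small $c_L$. Choose independent uniform $h$-subsets of $B_0$ and of $B_2$. Their elements are *heavy* for $j$, and the others are *light*. Let $\pi_j$ spread mass $\frac12$ evenly over the heavy states of $B_0$ and mass $\frac12$ evenly over the light ones. Define $\pi'_j$ on $B_2$ in the same way. The base chain is
$$s_i=\frac1r\sum_{j\in B_1}\pi_j(i),\qquad Q_{ij}=\frac{\pi_j(i)}{rs_i},\qquad Q_{jk}=\pi'_j(k)$$
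for $(i,j,k)\in B_0\times B_1\times B_2$, with uniform transitions out of $B_2$. A base trail has probability $\pi_j(i)\pi'_j(k)/r$. We set $\rho=8h/r$.

**Labels.** In both instances, $j$ is *mute* with probability $\frac12$, and then all its labels are zero. Otherwise $x_{ij}$ and $x_{jk}$ are independent and uniform in $\{\pm1\}^d$ for light $i$ and $k$, and zero for heavy ones.

By Hoeffding's inequality, with probability $1-o(1)$ all non-mute states of $B_1$ are good, and together they have probability at least $\frac18$ of being the middle state. By Lemma 3, the mixture is then $\epsilon$-separated under either hypothesis.

### 4.3 One middle state

Fix $j\in B_1$. Draw its random parameters, and then draw $m$ observations $(i_e,k_e,\zeta_e)$ from trails conditioned to lie in $B_0\times\{j\}\times B_2$. Let $P_\omega$ be the law of these observations, and put $\eta=2d^2\theta^2\rho m/r$.

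**Lemma 4.** *If $\eta\le\frac12$, then $\chi^2(P_1\,\|\,P_0)\le C_d\,(\eta^4/r+\eta^{2d})$.*

For the proof, view $\Gamma=(i_e,k_e)_{e\in[m]}$ as a bipartite multigraph on rows $B_0$ and columns $B_2$. Its law does not depend on $\omega$. For an edge set $F\subseteq[m]$, let $q(F)$ be the probability, given $\Gamma$, that all vertices of $F$ are light. We first bound this probability.

**Lemma 5.** *If all degrees in $F$ are even, then $q(F)\le\rho^{|F|}$.*

*Proof.* Only the general instance needs an argument. Given $\Gamma$, the two heavy sets are independent. The probability of a set of heavy rows is proportional to $((r-h)/h)^D$, where $D$ is its total degree in $\Gamma$.

Let $F$ have $v\le|F|/2$ row vertices. Condition on which of the other observed rows are heavy, and say there are $o$ of those. Let $y$ be the number of unobserved rows. Note that $h-o-v\ge h/2$ and $y\ge h$. The probability that all rows of $F$ are light, divided by the probability that all are heavy, is at most
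$$\frac{\binom y{h-o}}{\binom y{h-o-v}}\Big(\frac h{r-h}\Big)^{|F|}\le\Big(\frac{2r}h\Big)^{|F|/2}\Big(\frac{2h}r\Big)^{|F|}=\rho^{|F|/2}.$$
The same bound holds for the columns. ∎

*Proof of Lemma 4.* Let $w_\omega(F)=\mathbb E\prod_{e\in F}\langle x_{i_ej},x_{jk_e}\rangle_\lambda$, where the expectation is over independent uniform labels in $\{\pm1\}^d$. This number depends only on the shape of $F$, and it has three properties.

- It is zero unless all degrees in $F$ are even.
- It satisfies $|w_\omega(F)|\le(d\theta)^{|F|}$.
- If $F$ is a vertex-disjoint union of cycles, it is the product of $\sum_a\lambda_a^{\text{length}}$ over the cycles.

Let $P_*$ be the law of the observations for a mute state, under which the signs are uniform and independent of $\Gamma$. For a non-mute state, the density with respect to $P_*$ is
$$\varphi_\omega=\sum_{F\subseteq[m]}q(F)\,w_\omega(F)\prod_{e\in F}\zeta_e.$$
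So $P_\omega$ has density $(1+\varphi_\omega)/2\ge\frac12$. Orthogonality of the sign products and Lemma 5 give
$$\chi^2(P_1\|P_0)\le\mathbb E_{P_*}(\varphi_1-\varphi_0)^2\le\sum_F\rho^{|F|}\,\mathbb E\big[q(F)\,(w_1(F)-w_0(F))^2\big].$$
Inside the expectation we may replace $q(F)$ by the indicator that all vertices of $F$ are light. Given this event, the endpoints are independent and uniform among $r'\ge r/2$ light rows and $r'$ light columns. Let $F_f$ consist of $f$ such random edges. Then
$$\chi^2(P_1\|P_0)\le\sum_{f\ge1}\frac{(\rho m)^f}{f!}\,4(d\theta)^{2f}\,\Pr\big[w_1(F_f)\ne w_0(F_f)\big].$$

If all degrees are even, then $f$ is even and the edges can be paired by equal rows and also by equal columns. This has probability at most $((f-1)!!)^2(r')^{-f}\le f!\,(r')^{-f}$. So the terms with $f\ge2d$ sum to at most $8\eta^{2d}$.

For $f<2d$, equation (4) shows that $w_1\ne w_0$ also requires a vertex of degree at least 4. Then $f\ge4$ and $F_f$ has at most $f-1$ vertices, which has probability $O_d((r')^{-f-1})$. These terms sum to $O_d(\eta^4/r)$. ∎

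*Proof of Theorem 2.* Trails outside $B_0\times B_1\times B_2$ have a known distribution, and the probability of each set $B_0\times\{j\}\times B_2$ is known and at most $1/r$. Since $N=\Omega(n^{3/2})$, a Chernoff bound shows that with probability $1-o(1)$ none of these sets receives more than $m$ trails. Up to TV error $o(1)$, we can thus simulate the input from one draw of $P_\omega^{\otimes r}$.

We have $\eta=O_L(N\epsilon^2/n^2)$ in the flat instance and $\eta=O_L((N\epsilon/n^2)^2)$ in the general instance. In both cases a small $c_L$ makes $\eta\,n^{1/(2d)}$ as small as we like. By Lemma 4,
$$\chi^2(P_1^{\otimes r}\|P_0^{\otimes r})\le\exp\big(C_d(\eta^4+r\eta^{2d})\big)-1\le0.01.$$
The two inputs therefore have TV distance at most $0.05+o(1)$. Both come from $\epsilon$-separated mixtures with probability $1-o(1)$. This rules out success with probability $2/3$. ∎

**Reconstructible mixtures are no easier.** Theorem 2 remains true for mixtures that satisfy the hypotheses of the reconstruction theorem [ST23, Theorem 1]. Those hold when all transitions are positive, the ratios of starting probabilities are distinct, and the shuffle matrix has a co-kernel of the least possible dimension, $L'$. The last property says that some minor is nonzero. It holds when the chains are supported on edge-disjoint spanning trees of $K_{n,n}$, which exist for $n\ge2L$ [NW61]. So the hypotheses hold on a dense set. An arbitrarily small perturbation of our instances meets them and preserves separation and flatness.

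## 5 Changing the assumptions

We now ask what happens if the trails are longer, or if the mixture is not separated. A $t$-trail consists of $t$ consecutive states of one chain.

**Theorem 3.** *Let $L\ge2$ and $t\ge3$, and let $n$ be large and even. Telling $L-1$ chains from $L$ chains with probability $2/3$, in 2-flat $\epsilon_L$-separated mixtures, requires*
$$\Omega_L\Big(\min\Big\{\frac{n^{2-1/(2L-2)}}t,\ \frac{n^2}{t^2}\Big\}\Big)$$
*$t$-trails.*

So as long as $t\le n^{1/(2L-2)}$, the total number of observed states cannot be of smaller order than in Theorem 1(b).

**Theorem 4.** *There is an $\epsilon_0>0$ such that, for large $n$ divisible by 6, it takes $\Omega(n^2)$ 3-trails to distinguish the following cases with probability $2/3$:*

- *the mixture is 2-flat and has two chains;*
- *the mixture is 2-flat and has three chains, and its 3-trail distribution has TV distance at least $\epsilon_0$ from that of every mixture of two chains.*

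This is tight, because $O(n^2)$ samples suffice to learn $p$.

Both proofs use signed mixtures over the uniform base chain. Given $N$ base trails of length $t$, form the bipartite *incidence multigraph*. It has a node for each trail and for each ordered pair in $[b]^2$. Each step of a trail is an edge from that trail to the pair it traverses.

A cycle uses two steps from each of its trails. Call it *pivoted* if these two steps are always consecutive, and each pair on the cycle is the earlier step in both of its trails or the later step in both. Earlier and later pairs alternate, so a pivoted cycle has an even number of trails.

**Lemma 6.** *Let $Nt^2\le\delta n^2$, where $\delta$ is below a small absolute constant. With probability $1-O(\delta)$, every component of the incidence multigraph has at most one cycle and every cycle is pivoted. The expected number of pivoted cycles with at least $k_0$ trails is at most $n(CNt/n^2)^{k_0}$.*

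*Proof.* We count connected subgraphs $F$ with minimum degree at least 2 and cycle rank $\beta\in\{1,2\}$. A component with two cycles contains such a subgraph with $\beta=2$. Suppose $F$ has $k$ trail nodes, $v$ pair nodes and $f=k+v+\beta-1$ edges. Since $f\ge2v$, we have $f\le2k+2(\beta-1)$.

Call two consecutive steps of a trail a *junction* if both belong to $F$. The *type* of $F$ records the abstract graph, the order of the edges at each trail node, and the junctions. The graph is a subdivision of one of four fixed multigraphs and has degrees at most 4. So there are at most $C^k$ types with $k$ trails.

Fix a type with $z$ junctions. Its steps can be placed in at most $N^kt^{f-z}$ ways, and they involve $2f-z$ independent uniform states. Let $J$ be the multigraph on the $2v$ coordinates of the pair nodes with one edge per junction. This edge joins the second coordinate of the earlier pair to the first coordinate of the later pair. If $J$ has cycle rank $\beta'$, it has $2v-z+\beta'$ components, and the states must be constant on each. A placement is therefore realized with probability at most $b^{2v-2f+\beta'}$. The expected number of copies of the type is at most
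$$\Big(\frac{Nt^2}{b^2}\Big)^k\Big(\frac tb\Big)^{2(\beta-1)}t^{-z}\,b^{\beta'}.\tag{6}$$

Send each junction to the sum of its two steps. Over $\mathbb F_2$ this is an injective linear map between edge spaces, because the junctions form disjoint paths on the set of steps. It takes even subgraphs of $J$ to even subgraphs of $F$. Hence $\beta'\le\beta$. Also $\beta'\le z$ and $t\le b$. So (6) is at most $(Nt^2/b^2)^k$ unless $\beta=\beta'=1$, and summing over these types gives $O(\delta)$.

The case $\beta=\beta'=1$ occurs exactly when $F$ is a pivoted cycle. Then $z=k$, and (6) equals $b(Nt/b^2)^k$. Summing over types with $k\ge k_0$ gives the last claim. ∎

### 5.1 Longer trails

*Proof of Theorem 3.* Use the mixtures of Section 4.1 with the uniform base chain, $\theta=1/(4L^2)$, and independent uniform labels in $\{\pm1\}^d$ on all pairs. With probability $1-o(1)$ every state is good, so the mixture is $\epsilon_L$-separated by Lemma 3.

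The base trails have the same law under both hypotheses. Let $N$ be at most a small constant times the stated bound. By Lemma 6, with probability at least $0.9$ every component has at most one cycle, and every cycle has an even number $k<2d$ of trails. Fix such base trails.

The law of the step signs is determined by the expectations of their products over edge sets $F$. If $F$ has a node of degree one, the expectation is zero: we average over the chain of that trail or over the label of that pair. Otherwise $F$ is a vertex-disjoint union of cycles, and a cycle with $k$ trails contributes the factor $\sum_a\lambda_a^k$. By (4), the two conditional laws are identical. The inputs thus have TV distance at most $0.1$. ∎

### 5.2 Mixtures without separation

We construct a mixture in which every $O_j$ has rank 2, but the local decompositions cannot be joined into two chains.

*Proof of Theorem 4.* Index the layers $B_h$ modulo 3. For $(i,j)\in B_h\times B_{h+1}$, draw an independent uniform sign $x_{ij}$. All other $x_{ij}$ are zero. We compare the signed mixtures with biases
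$$\xi^\ell_{ij}=\tfrac14(-1)^\ell x_{ij}\quad(\ell=1,2)\qquad\text{and}\qquad\xi^\ell_{ij}=\tfrac12\cos\tfrac{2\pi(\ell-h)}3\,x_{ij}\quad(\ell=1,2,3),$$
where $i\in B_h$. The product of the two step signs has mean $x_{ij}x_{jk}/16$ in the first mixture and $-x_{ij}x_{jk}/16$ in the second. A cycle with an even number of trails does not see this change of sign. By Lemma 6 and the argument of Section 5.1, the inputs have TV distance at most $0.1$ when $N\le cn^2$.

It remains to show that the second mixture is far from every mixture of two chains. Define the $n\times n$ matrix $\chi$ by $\chi_{(i,\alpha),(j,\beta)}=\alpha\beta x_{ij}$. From here on, $i,j,k$ denote signed states, and $V_h=B_h\times\{\pm1\}$. Then
$$p(i,j,k)=n^{-3}\big(1-\chi_{ij}\chi_{jk}/16\big).$$
The rows and columns of $\chi$ sum to zero. Since $\mathbb E\operatorname{tr}(\chi\chi^\top)^2=O(n^3)$, we have $\|\chi\|\le n^{7/8}$ with probability $1-o(1)$. We restrict to such $\chi$.

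If no $\epsilon_0$ works, then along some sequence $n\to\infty$ there are such $p$ and two-chain mixtures whose 3-trail distributions $p'$ satisfy $\mathrm{TV}(p,p')\to0$. Write $X\approx Y$ if $\mathbb E|X-Y|\to0$ for independent uniform $i,j$. This relation is preserved under averaging and under multiplication by bounded quantities. The norm bound gives
$$\mathbb E_j[\chi_{ij}w_j]\approx0\quad\text{for every vector $w$ with bounded entries.}\tag{7}$$

In the two-chain mixture, let $a_i$ and $g_{ij}$ be the probabilities of chain 1 given the first state and given the first two states. Let
$$D_j=\sum_k(M^1_{jk}-M^2_{jk})\chi_{jk}\in[-2,2],\qquad \bar g_j=\mathbb E_i\,g_{ij},\qquad y_j=3\,\mathbb E_i[g_{ij}\chi_{ij}].$$

*The second step of a trail.* Put $\tau=1/48$. Comparing the conditional means of $\chi_{jk}$ given $(i,j)$ under $p'$ and $p$ gives
$$\sum_kM^2_{jk}\chi_{jk}+D_jg_{ij}\approx-\tau\chi_{ij}.$$
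Subtracting the average over $i$ yields $D_j(g_{ij}-\bar g_j)\approx-\tau\chi_{ij}$. Multiplying this by $3\chi_{ij}$ and averaging over $i$ gives the first relation below. Multiplying it by $y_j$ then gives the second:
$$D_jy_j\approx-\tau,\qquad g_{ij}\approx\bar g_j+y_j\chi_{ij}.\tag{8}$$

*The first step of a trail.* Let $Y_h$ be the average of $y$ over $V_h$. Given the first state $i$, the covariance under $p'$ between $\chi_{ij}$ and the indicator of chain 1 is $a_i(1-a_i)D_i$. It also equals the covariance of $\chi_{ij}$ and $g_{ij}$. The first two states are nearly uniform under $p'$. So (7) and (8) give, for $i\in V_h$,
$$a_i(1-a_i)D_i\approx\mathbb E_j[g_{ij}\chi_{ij}]\approx Y_{h+1}/3.$$
We multiply by $y_i$, use (8), and average over $V_h$:
$$Y_hY_{h+1}=-3\tau\,\mathbb E_{i\in V_h}[a_i(1-a_i)]+o(1).\tag{9}$$

Finally, $a_i(1-a_i)$ is at least the variance of $g_{ij}$ given $i$ under $p'$. By (7) and (8), this variance is $\approx\operatorname{Var}_j(\bar g_j)+\mathbb E_j[y_j^2\chi_{ij}^2]$. Since $4y_j^2\ge(D_jy_j)^2\approx\tau^2$, the average in (9) is at least $\tau^2/12-o(1)$. Hence $Y_0Y_1$, $Y_1Y_2$ and $Y_2Y_0$ are all negative for large $n$. Their product is a square, which is a contradiction. ∎

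## 6 Conclusion

The number of chains in a separated mixture can be found with polynomially fewer 3-trails than are needed to learn the mixture. We determined the optimal number, up to factors depending on $L$, throughout the range of small $\epsilon$ in which it is below $n^2$. The rank condition behind the rule of [ST23] is what makes the saving possible. Without it, finding the smallest $L$ that fits the data can be as hard as learning.

Our results are theoretical. The constants grow quickly with $L$, and we have not evaluated MinorCount on data. The optimal dependence on $L$ remains open, as do the rate for $\epsilon<n^{-1/(4L-4)}$ and the tightness of Theorem 3 when $t$ grows with $n$.
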